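\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mn}{\mathcal{N}}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\pmax}{\phi_{\max}}
\newcommand{\tk}{\tilde{\kappa}_{\rho}}
\newcommand{\gap}{\textup{Nash-gap}}
\newcommand{\reg}{\textup{Nash-regret}}
\DeclareMathOperator*{\argmax}{argmax}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Independent Policy Mirror Descent for Markov Potential Games:\\ A Short Proof for Any Number of Players}
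\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov Potential Game (MPG), agents can approach a Nash equilibrium by each running policy mirror descent (PMD) with KL regularization on their own averaged Q-values. Alatur, Barakat and He bounded the Nash regret of this method and obtained an iteration complexity proportional to $\sqrt{N}$ for $N$ agents. We give a short, self-contained proof of their bound. Its main step applies the inequality $x-1\geq\log x$ to the ratio of two consecutive joint policies. The logarithm splits into one term per agent, so there are no interactions between agents to estimate. The proof recovers the bound at the original step size with a smaller constant. It also allows a step size that does not shrink with $N$, for which the factor $\sqrt{N}$ disappears.
\end{abstract}

\section{Introduction}

Markov games \cite{shapley} describe agents whose joint actions determine both their rewards and the evolution of a common state. In a Markov Potential Game (MPG), as in a static potential game \cite{monderer}, one function records the gain from every unilateral deviation. This structure is well suited to independent learning, since an agent who alone improves its policy also raises the potential. The difficulty is that all $N$ agents move at once, and their moves may interfere.

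A common way to control the interference is to switch the agents to their new policies one at a time and bound the resulting errors. For policy mirror descent (PMD) with KL regularization, Zhang et al.\ \cite{zhang} obtained in this way an iteration complexity linear in $N$. The main theorem of Alatur, Barakat and He \cite[Theorem V.6]{alatur} lowers the dependence to $\sqrt N$ through a finer estimate of the same errors.

This paper shows that these errors need not be introduced. We make two contributions:
\begin{itemize}
\item We prove the Nash regret bound of \cite{alatur} from first principles. After shifting the Q-function of the potential to make it nonnegative, we use $x-1\geq\log x$ to bound the potential improvement from below by the sum of the variances of the agents' advantages. These variances control the Nash gap directly.
\item The same proof gives a stronger statement. It covers all step sizes up to a threshold with no explicit dependence on $N$. It also uses a finite-horizon version of the trajectory constant $c$ of \cite{zhang,alatur}. This version is at least $c$ and is always positive, so the bound needs no assumption on the fixed points of the algorithm.
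\end{itemize}

\section{Related Work}

For static potential games, the closest result is due to Cen, Chen and Chi \cite{cen}, who study entropy-regularized natural policy gradient. Their Lemma 4.3 bounds the potential improvement from below by a symmetrized KL divergence, for step sizes of order $1/\min\{\sqrt N,\Phi_{\max}\}$, where $\Phi_{\max}$ bounds the potential. A step size free of $N$ is therefore already known in the static case. Earlier, Palaiopanos, Panageas and Piliouras \cite{palaiopanos} used the Baum--Eagon inequality \cite{baum} to prove monotonicity of the potential under the linear variant of multiplicative weights.

For MPGs, finite-time guarantees for independent policy gradient methods appear in \cite{leonardos,ding}. Natural policy gradient was analyzed asymptotically in \cite{fox}, in finite time in \cite{zhang,alatur}, and under a suboptimality-gap condition in \cite{sun}. Etesami \cite{etesami} recently studied a projected variant under bandit feedback. We keep the outline of \cite{ding,zhang,alatur}: prove a potential improvement, compare it with the Nash gap, and sum over time. Table~\ref{tab} lists the closest bounds.

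Our main device is borrowed from the expectation-maximization approach to reinforcement learning \cite{dayan}. In particular, Le Roux \cite{leroux} bounds a nonnegative return from below by applying $x\geq1+\log x$ to a likelihood ratio. What we add is the observation that, at the independent PMD update, this lower bound can be evaluated exactly and yields the quantity needed for the Nash regret.

\begin{table}[ht]
\centering
\caption{Step size and number of iterations sufficient for $\epsilon$-Nash regret under KL regularization, up to numerical constants. Here $M=\sup_{\pi}\max_s 1/d^\pi_\rho(s)$. The other symbols are defined in Sections~\ref{sec:prelim} and~\ref{sec:regret}.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Analysis & Step size & Iterations\\ \hline
Zhang et al.\ \cite{zhang} & $(1-\gamma)/(\pmax N)$ & $\pmax^2MN/\big((1-\gamma)^3c\,\epsilon^2\big)$\\ \hline
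Alatur et al.\ \cite{alatur}, and \eqref{eq:sqrtN} below & $(1-\gamma)/(\pmax\sqrt N)$ & $\pmax^2\tk\sqrt N/\big((1-\gamma)^4c\,\epsilon^2\big)$\\ \hline
\eqref{eq:free} below & $(1-\gamma)/\pmax$ & $\pmax^2\tk/\big((1-\gamma)^4c\,\epsilon^2\big)$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \cite{alatur}.

\medskip\noindent\textbf{Markov Game.}
There are $N\geq2$ agents, indexed by $\mn=\{1,\dots,N\}$, and a finite state space $\ms$. Agent $i$ has a finite action set $\ma_i$ and a reward $r_i:\ms\times\ma\to\R$, where $\ma=\prod_i\ma_i$. Writing $\Delta(X)$ for the set of distributions on $X$, the transition kernel is $P:\ms\times\ma\to\Delta(\ms)$, the initial distribution is $\rho\in\Delta(\ms)$, and the discount factor is $\gamma\in(0,1)$.

\medskip\noindent\textbf{Policies.}
The policies of agent $i$ are the maps $\pi_i:\ms\to\Delta(\ma_i)$, and they form the set $\Pi^i$. Under a joint policy $\pi\in\Pi=\prod_i\Pi^i$ the agents randomize independently, so that $\pi(a|s)=\prod_i\pi_i(a_i|s)$. The index $-i$ refers to all agents other than $i$.

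\medskip\noindent\textbf{Occupancy measures and distribution mismatch.}
For $\mu\in\Delta(\ms)$, let
\[
d^\pi_\mu(s)=(1-\gamma)\sum_{k\geq0}\gamma^k\,\mathbb P_{\mu,\pi}(s_k=s),
\qquad
\tk=\inf_{\nu\in\Delta(\ms)}\ \sup_{\pi\in\Pi}\ \max_{s\in\ms}\frac{d^\pi_\rho(s)}{\nu(s)} .
\]
Then $d^\pi_\mu\in\Delta(\ms)$, $d^\pi_\mu\geq(1-\gamma)\mu$, and $\tk\leq|\ms|$.

\medskip\noindent\textbf{Value functions.}
For any reward $u:\ms\times\ma\to\R$, let
\[
Q^\pi_u(s,a)=\E_\pi\Big[\sum_{k\geq0}\gamma^ku(s_k,a_k)\,\Big|\,s_0=s,\ a_0=a\Big],
\qquad
V^\pi_u(s)=\sum_a\pi(a|s)Q^\pi_u(s,a),
\]
and $V^\pi_u(\mu)=\sum_s\mu(s)V^\pi_u(s)$. When $u=r_i$ we write $Q_i^\pi$ and $V_i^\pi$.

\medskip\noindent\textbf{Nash equilibria.}
The largest gain from a unilateral deviation is
\[
\gap(\pi)=\max_{i\in\mn}\max_{\pi_i'\in\Pi^i}\Big(V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)\Big)\geq0 .
\]
The Nash equilibria are the policies with zero gap.

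\medskip\noindent\textbf{Markov Potential Game.}
We assume throughout that the game is an MPG: there is a function $\phi:\ms\times\ma\to\R$ whose value $\Phi^\pi=V^\pi_\phi$ satisfies
\begin{equation}
\label{eq:mpg}
V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)=\Phi^{\pi_i',\pi_{-i}}(\rho)-\Phi^\pi(\rho)
\qquad\text{for all } i\in\mn,\ \pi\in\Pi,\ \pi_i'\in\Pi^i .
\end{equation}
Let $\pmax=\max_{s,a}|\phi(s,a)|$. We take $\pmax>0$, as otherwise every policy is an equilibrium. Both $Q^\pi_\phi$ and $\Phi^\pi$ take values in $[-R/2,R/2]$, where
\[
R=\frac{2\pmax}{1-\gamma}.
\]

\section{Independent Policy Mirror Descent}

The averaged Q-value and the averaged advantage of agent $i$ are
\[
\bar Q_i^\pi(s,a_i)=\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\,Q_i^\pi(s,a_i,a_{-i}),
\qquad
\bar A_i^\pi(s,a_i)=\bar Q_i^\pi(s,a_i)-V_i^\pi(s).
\]
The algorithm starts from a policy $\pi^{(1)}$ with positive entries and uses a step size $\eta>0$. At iteration $t$ and at each state $s$, all agents move simultaneously, agent $i$ choosing the distribution $x\in\Delta(\ma_i)$ that maximizes $\langle\bar Q_i^{\pi^{(t)}}(s,\cdot),x\rangle-\eta^{-1}\mathrm{KL}(x\,\|\,\pi_i^{(t)}(\cdot|s))$. Subtracting a constant from $\bar Q_i^{\pi^{(t)}}(s,\cdot)$ does not change the maximizer, which is the natural policy gradient update
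\begin{equation}
\label{eq:pmd}
\pi_i^{(t+1)}(a_i|s)=\frac{\pi_i^{(t)}(a_i|s)\exp\big(\eta\bar A_i^{\pi^{(t)}}(s,a_i)\big)}{Z_t^{i,s}},
\qquad
Z_t^{i,s}=\sum_{b\in\ma_i}\pi_i^{(t)}(b|s)\exp\big(\eta\bar A_i^{\pi^{(t)}}(s,b)\big).
\end{equation}
All iterates have positive entries.

\medskip\noindent\textbf{Information setting.}
As in \cite{alatur}, each agent receives its own averaged Q-values exactly.

\section{Nash Regret Analysis}
\label{sec:regret}

The quantity to be bounded is
\[
\reg(T)=\frac1T\sum_{t=1}^T\gap(\pi^{(t)}).
\]
We state the results here and prove them in full in Appendices~\ref{app:main} and~\ref{app:c}.

\subsection{Analysis of PMD with KL Regularization}

The regret bound uses only the exploration assumption of \cite{zhang,alatur}.

\begin{assumption}
\label{hyp:visit}
The distribution $d^\pi_\rho$ has full support for each $\pi\in\Pi$.
\end{assumption}

We measure progress at a state by the sum of the variances of the agents' advantages,
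\[
\sigma_t^2(s)=\sum_{i\in\mn}\sum_{a_i\in\ma_i}\pi_i^{(t)}(a_i|s)\,\bar A_i^{\pi^{(t)}}(s,a_i)^2 .
\]

\begin{proposition}[Potential Improvement]
\label{prop:improve}
Suppose that Assumption~\ref{hyp:visit} holds and $0<\eta\leq\frac{3(1-\gamma)}{8\pmax}$. For all $\mu\in\Delta(\ms)$ and $t\geq1$,
\[
\Phi^{\pi^{(t+1)}}(\mu)-\Phi^{\pi^{(t)}}(\mu)
\ \geq\ \frac{\eta}{2(1-\gamma)}\sum_sd_\mu^{\pi^{(t+1)}}(s)\,\sigma_t^2(s)
\ \geq\ \frac\eta2\sum_s\mu(s)\,\sigma_t^2(s).
\]
\end{proposition}

\noindent\textbf{Proof sketch.}
Fix a state. Let $p$ and $q$ be the old and new distributions of the joint action, and let $f\geq0$ be the Q-function of the potential plus a constant. Then
\[
\E_q[f]-\E_p[f]=\E_p\big[f\,(q/p-1)\big]\geq\sum_i\E_p\big[f\log(q_i/p_i)\big].
\]
The $i$-th term equals $\eta$ times the variance of agent $i$'s advantage, minus $\E_p[f]\log Z_t^{i,s}$. The second part is at most half of the first.

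\medskip
A variance controls the largest advantage as long as the greedy actions carry some probability. Accordingly, let $G_t^{i,s}=\argmax_{a_i}\bar Q_i^{\pi^{(t)}}(s,a_i)$ and
\[
c_T=\min_{1\leq t\leq T}\ \min_{i\in\mn}\ \min_{s\in\ms}\ \sum_{a_i\in G_t^{i,s}}\pi_i^{(t)}(a_i|s),
\qquad
c=\inf_{T\geq1}c_T .
\]
The constant $c$ is the one used in \cite{zhang,alatur}. We have $c_T\geq c$, and $c_T>0$ because it is a minimum of finitely many positive numbers.

\begin{theorem}[PMD with KL Regularization]
\label{thm:main}
Suppose that Assumption~\ref{hyp:visit} holds and $0<\eta\leq\frac{3(1-\gamma)}{8\pmax}$. For every $T\geq1$, the iterates \eqref{eq:pmd} satisfy
\begin{equation}
\label{eq:main}
\reg(T)\leq\sqrt{\frac{4\pmax\tk}{\eta(1-\gamma)^3c_T\,T}} .
\end{equation}
In particular,
\begin{align}
\reg(T)&\leq\sqrt{\frac{8\pmax^2\tk\sqrt N}{(1-\gamma)^4c_T\,T}}
&&\text{for }\ \eta=\frac{1-\gamma}{2\pmax\sqrt N},\label{eq:sqrtN}\\
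\reg(T)&\leq\sqrt{\frac{12\pmax^2\tk}{(1-\gamma)^4c_T\,T}}
&&\text{for }\ \eta=\frac{1-\gamma}{3\pmax}.\label{eq:free}
\end{align}
The Nash regret is thus at most $\epsilon$ once $T\geq\frac{8\pmax^2\tk\sqrt N}{(1-\gamma)^4c\,\epsilon^2}$ in the first case, and once $T\geq\frac{12\pmax^2\tk}{(1-\gamma)^4c\,\epsilon^2}$ in the second.
\end{theorem}

\noindent\textbf{Comparison to Prior Work.}
\begin{itemize}
\item The guarantee of \cite[Theorem V.6]{alatur} is \eqref{eq:sqrtN}, at the same step size, with $12$ in place of $8$ and $c$ in place of $c_T$. That guarantee and its iteration complexity follow from Theorem~\ref{thm:main} for every $N\geq2$.

\item The proof in \cite{alatur} expands the policy increment along $N$ hybrid policies and separates a main term from an error term. It bounds the error using total variation, a weighted Young inequality, Pinsker's inequality and additivity of the KL divergence. It then imports a lower bound on $\log Z_t^{i,s}$ from \cite{zhang} to reach the Nash gap. None of these steps is needed here, and no divergence between policies is estimated.

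\item The proof also gives \eqref{eq:main} with $(1-\gamma)M$ in place of $\tk$. This recovers the variant announced in a footnote to the table of \cite{alatur}.

\item The bound \eqref{eq:free} has no explicit dependence on $N$ or on the action sets, but $\pmax$, $\tk$ and $c_T$ still depend on the game. The constant $c_T$ can be very small. See \cite{anagnostides} for exponential lower bounds on dynamics of this kind in potential games.
\end{itemize}

\subsection{The Infinite-Horizon Constant}

The theorem of \cite{alatur} has a second hypothesis.

\begin{assumption}
\label{hyp:isolated}
Each fixed point of the map \eqref{eq:pmd} on $\Pi$ has a neighborhood containing no other fixed point.
\end{assumption}

Its only role there is to quote the statement $c>0$ from \cite[Eq.~(11)]{zhang}; that statement is not proved in \cite{alatur}. Our bounds \eqref{eq:main}--\eqref{eq:free} do not need it, since $c_T>0$. We record separately what our estimate gives about $c$.

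\begin{proposition}[Limit Policy]
\label{prop:c}
Suppose that Assumptions~\ref{hyp:visit} and~\ref{hyp:isolated} hold and $0<\eta\leq\frac{3(1-\gamma)}{8\pmax}$. Then $\pi^{(t)}$ converges to a Nash equilibrium $\pi^*$. Moreover, $c>0$ provided that
\begin{equation}
\label{eq:quasi}
\bar A_i^{\pi^*}(s,a_i)=0\ \Longrightarrow\ \pi_i^*(a_i|s)>0\qquad\text{for all }i,s,a_i .
\end{equation}
Condition \eqref{eq:quasi} holds whenever $\pi^*$ is deterministic.
\end{proposition}

In \cite{zhang}, convergence to an equilibrium is established for step sizes of order $1/N$, and $c>0$ is inferred from it. Proposition~\ref{prop:c} extends the convergence to all our step sizes, including that of \cite{alatur}. The inference passes to the limit in the probability of the greedy actions, which is discontinuous in the policy, and this is why we state \eqref{eq:quasi} explicitly. For a mixed limit violating \eqref{eq:quasi}, we do not prove $c>0$. The bounds \eqref{eq:main}--\eqref{eq:free} hold in that case too.

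\section{Conclusion and Future Work}

Taking the logarithm of the joint policy ratio reduces a simultaneous update of $N$ agents to $N$ separate second-moment estimates. This gives a short proof of the Nash regret bound of \cite{alatur} and shows that its factor $\sqrt N$ comes only from the choice of step size. We leave two questions open:
\begin{itemize}
\item Does $c>0$ hold without \eqref{eq:quasi}? This amounts to ruling out that the greedy actions have vanishing probability along a subsequence of the iterates.
\item Can the step size remain free of $N$ when the averaged Q-values are estimated from samples?
\end{itemize}

\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}

\section{Proof of Theorem~\ref{thm:main} (KL Regularization)}
\label{app:main}

We first prove the potential improvement and then deduce the regret bound. Two standard identities, Lemmas~\ref{lem:pdl} and~\ref{lem:adv}, are proved at the end of this appendix. The step size condition reads $\eta R\leq3/4$. We will use
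\begin{equation}
\label{eq:exp}
e^x\leq1+x+\frac{x^2}{2}\sum_{j\geq0}4^{-j}=1+x+\frac23x^2\qquad\text{for }|x|\leq\frac34,
\end{equation}
which follows from the exponential series and $(j+2)!\geq2\cdot3^j$.

\begin{proof}[Proof of Proposition~\ref{prop:improve}]
Fix $t$ and $s$. Let $p=\pi^{(t)}(\cdot|s)$ and $q=\pi^{(t+1)}(\cdot|s)$, and let $\E$ denote expectation over $a\sim p$. Put
\[
f(a)=Q_\phi^{\pi^{(t)}}(s,a)+R/2\in[0,R],
\qquad
g_i(a)=\bar A_i^{\pi^{(t)}}(s,a_i).
\]
Since $p$ is a product distribution, Lemma~\ref{lem:adv} says that $g_i=\E[f\,|\,a_i]-\E[f]$. Hence
\[
|g_i|\leq R,\qquad\E[g_i]=0,\qquad\E[fg_i]=\E\big[\E[f\,|\,a_i]\,g_i\big]=\E[g_i^2].
\]
By \eqref{eq:pmd}, $\log(q/p)=\sum_i(\eta g_i-\log Z_t^{i,s})$. Using $f\geq0$ and $x-1\geq\log x$, we get
\begin{equation}
\label{eq:key}
\delta(s):=\sum_a\big(q(a)-p(a)\big)Q_\phi^{\pi^{(t)}}(s,a)
=\E\Big[f\Big(\frac qp-1\Big)\Big]
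\geq\E\Big[f\log\frac qp\Big]
=\sum_i\Big(\eta\,\E[g_i^2]-\E[f]\log Z_t^{i,s}\Big).
\end{equation}
By \eqref{eq:exp},
\[
\log Z_t^{i,s}\leq Z_t^{i,s}-1=\E[e^{\eta g_i}]-1\leq\tfrac23\eta^2\,\E[g_i^2].
\]
As $0\leq\eta\,\E[f]\leq\frac34$, the $i$-th term in \eqref{eq:key} is at least $\frac\eta2\E[g_i^2]$. Thus $\delta(s)\geq\frac\eta2\sigma_t^2(s)$ at every state. Lemma~\ref{lem:pdl} with $u=\phi$ gives the first inequality of the proposition, and $d_\mu^{\pi^{(t+1)}}\geq(1-\gamma)\mu$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t\leq T$. Keeping only the greedy actions of agent $i$ in the sum defining $\sigma_t^2(s)$ shows that
\[
\max_{a_i}\bar A_i^{\pi^{(t)}}(s,a_i)\leq\sqrt{\sigma_t^2(s)/c_T}\qquad\text{for all }i,s.
\]
Let $\pi'=(\pi_i',\pi_{-i}^{(t)})$ be a deviation attaining $\gap(\pi^{(t)})$. By Lemma~\ref{lem:pdl} with $u=r_i$ and concavity of the square root,
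\begin{equation}
\label{eq:gap}
(1-\gamma)\,\gap(\pi^{(t)})
=\sum_sd_\rho^{\pi'}(s)\sum_{a_i}\pi_i'(a_i|s)\bar A_i^{\pi^{(t)}}(s,a_i)
\leq\Big(\frac1{c_T}\sum_sd_\rho^{\pi'}(s)\,\sigma_t^2(s)\Big)^{1/2}.
\end{equation}
Given $\kappa>\tk$, choose $\nu\in\Delta(\ms)$ with $d_\rho^\pi\leq\kappa\nu$ for all $\pi\in\Pi$. Squaring \eqref{eq:gap} and applying Proposition~\ref{prop:improve} with $\mu=\nu$ gives
\[
\sum_{t=1}^T\gap(\pi^{(t)})^2
\leq\frac{2\kappa}{\eta(1-\gamma)^2c_T}\sum_{t=1}^T\Big(\Phi^{\pi^{(t+1)}}(\nu)-\Phi^{\pi^{(t)}}(\nu)\Big)
\leq\frac{2\kappa R}{\eta(1-\gamma)^2c_T}.
\]
The left side is at least $T\cdot\reg(T)^2$ by the Cauchy--Schwarz inequality. Letting $\kappa\downarrow\tk$ proves \eqref{eq:main}. The step sizes in \eqref{eq:sqrtN} and \eqref{eq:free} are admissible because $\frac1{2\sqrt N}\leq\frac1{2\sqrt2}<\frac38$ and $\frac13<\frac38$. The iteration counts follow from $c_T\geq c$.
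\end{proof}

For the variant with $(1-\gamma)M$ in place of $\tk$, use $d_\rho^{\pi'}\leq1\leq Md_\rho^{\pi^{(t+1)}}$ in \eqref{eq:gap} and apply the first inequality of Proposition~\ref{prop:improve} with $\mu=\rho$.

\subsection*{Auxiliary Lemmas}

\begin{lemma}[Performance Difference Lemma \cite{kakade}]
\label{lem:pdl}
For any reward $u$, policies $\pi,\pi'\in\Pi$ and $\mu\in\Delta(\ms)$,
\[
V_u^{\pi'}(\mu)-V_u^\pi(\mu)=\frac1{1-\gamma}\sum_sd_\mu^{\pi'}(s)\,\delta(s),
\qquad\text{where}\quad
\delta(s)=\sum_a\pi'(a|s)Q_u^\pi(s,a)-V_u^\pi(s).
\]
\end{lemma}

\begin{proof}
Along a trajectory of $\pi'$ started from $\mu$, we have $\delta(s_k)=\E[u(s_k,a_k)+\gamma V_u^\pi(s_{k+1})-V_u^\pi(s_k)\,|\,s_k]$. Multiply by $\gamma^k$, take expectations and sum over $k\geq0$. The terms in $V_u^\pi$ telescope to $-V_u^\pi(\mu)$.
\end{proof}

The next identity is also used in \cite{zhang,alatur}. We derive it from a deviation at a single state.

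\begin{lemma}[Advantages and the Potential]
\label{lem:adv}
Under Assumption~\ref{hyp:visit}, for all $\pi,i,s,a_i$,
\[
\bar A_i^\pi(s,a_i)=\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\,Q_\phi^\pi(s,a_i,a_{-i})-V_\phi^\pi(s).
\]
\end{lemma}

\begin{proof}
Let $\pi'$ agree with $\pi$, except that agent $i$ plays $a_i$ at state $s$. In Lemma~\ref{lem:pdl}, $\delta$ then vanishes outside $s$. Its value at $s$ is the left side of the claim for $u=r_i$, and the right side for $u=\phi$. By \eqref{eq:mpg}, these two values agree after multiplication by $d_\rho^{\pi'}(s)/(1-\gamma)$, which is positive.
\end{proof}

\section{Proof of Proposition~\ref{prop:c} (Limit Policy)}
\label{app:c}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Convergence.}
The advantages and the update map are continuous on the compact set $\Pi$. By Proposition~\ref{prop:improve}, $\sum_t\sigma_t^2(s)\leq2R/\eta$ for each $s$. At any accumulation point of the iterates, every action in the support therefore has zero advantage. Such a point is fixed by \eqref{eq:pmd}, and its normalizers equal $1$. Continuity and compactness now give $\pi^{(t+1)}-\pi^{(t)}\to0$. The set of fixed points is compact, hence finite by Assumption~\ref{hyp:isolated}. A bounded sequence with vanishing increments and finitely many accumulation points converges. Call the limit $\pi^*$.

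The ratio $\pi_i^{(t+1)}(a_i|s)/\pi_i^{(t)}(a_i|s)$ tends to $\exp(\eta\bar A_i^{\pi^*}(s,a_i))$. Since the probabilities are positive and bounded, this limit is at most $1$. Hence $\bar A_i^{\pi^*}\leq0$ for all $i$, and $\pi^*$ is a Nash equilibrium by Lemma~\ref{lem:pdl}.

\medskip\noindent\textbf{Positivity of $c$.}
A greedy action has nonnegative advantage. For large $t$, every $a_i\in G_t^{i,s}$ thus satisfies $\bar A_i^{\pi^*}(s,a_i)=0$. Under \eqref{eq:quasi}, and again for large $t$, its probability $\pi_i^{(t)}(a_i|s)$ is at least half the smallest positive entry of $\pi^*$. Since $c_T>0$ for each $T$, we obtain $c>0$.

\medskip\noindent\textbf{Deterministic limits.}
Suppose that $\pi^*$ is deterministic and \eqref{eq:quasi} fails at $(i,s,a_i)$. Move any fraction of agent $i$'s probability at $s$ to $a_i$. By Lemmas~\ref{lem:pdl} and~\ref{lem:adv}, this leaves $V_\phi$ unchanged at all states. It therefore leaves unchanged $Q_\phi$ and agent $i$'s advantages at $s$, which vanish on both actions now in use. At every other agent--state pair the policy is a point mass, which \eqref{eq:pmd} preserves. We obtain a segment of fixed points, contradicting Assumption~\ref{hyp:isolated}. \qed

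\end{document}
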